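\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[paper=a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm,bbm,enumitem,natbib,hyperref}

\newcommand{\PFS}{\text{PFS}}
\newcommand{\OS}{\text{OS}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\toP}{\overset{\mathbb{P}}{\to}}
\newcommand{\toD}{\overset{\mathcal{D}}{\to}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A leave-one-out proof of the joint asymptotic normality of log-rank statistics for progression-free and overall survival in event-driven designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cancer trials commonly analyse progression-free survival (PFS) and overall survival (OS) once prespecified numbers of events have accrued. Danzer, Rufibach, Beyersmann and Schmidt showed that the log-rank statistics of both endpoints, computed at a PFS-driven and at an OS-driven cutoff, are jointly asymptotically normal. Their argument rests on a functional central limit theorem for the log-rank process in calendar time.\\
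We give a short proof that uses no functional limit theorem, no tightness and no maximal inequality. An event-driven cutoff is the event date of a single patient, and that patient's event date is independent of everybody else. Deleting this patient reduces the problem to second moments at a deterministic date. The only tool taken from survival analysis is the covariance formula for counting process martingales. Recruitment, drop-out and the dependence between the endpoints may all differ between the arms. We also prove consistency of the covariance estimator from symmetry and the ordinary law of large numbers.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Many confirmatory trials in oncology have two primary endpoints, progression-free survival (PFS) and overall survival (OS). A typical design holds an interim analysis after a given number of PFS events and a final analysis after a given number of deaths, and it may test either endpoint on either occasion. Critical values that use up the family-wise error rate, such as those of \cite{Anderson:2022}, then require the joint null distribution of four log-rank statistics. Theorem~1 of \cite{Danzer:2025} shows that this distribution is asymptotically normal, and their Theorem~2 shows that its covariance matrix can be estimated consistently.

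For deterministic analysis dates, such results go back to \cite{Tsiatis:1981} for one endpoint, to \cite{Wei:1984} for several endpoints, and to \cite{Lin:1991} for several endpoints and dates. Each statistic is approximated by a sum of independent terms, to which the central limit theorem applies. The difficulty is to carry this approximation over to a date that depends on the data. \cite{Ruehl:2023} showed that event-driven censoring is independent censoring in the counting process sense. In the present setting, however, the events of one endpoint also trigger the analysis of the other.

The proofs known to us resolve this by controlling the log-rank statistic uniformly in calendar time. \cite{Danzer:2025} invoke its weak convergence to a time-changed Brownian motion \citep{Sellke:1983,Olschewski:1986}. \cite{Soerensen:2026}, who study one event-driven analysis of several endpoints, appeal to tightness through empirical process theory. This uniform control is the hard part, because under staggered entry the log-rank statistic is in general not a martingale in calendar time. Establishing it is the subject of \cite{Sellke:1983}, \cite{Slud:1984}, \cite{Gu:1991} and \cite{Bilias:1997}.

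Our aim is to show that uniform control is unnecessary. We use that the cutoff is an order statistic. With high probability, it lies in a window containing the event dates of only $O(\sqrt n)$ of the $n$ patients. Removing a patient changes the unnormalised statistic by at most $1+\log n$, and the other patients are independent of the removed event date. We can therefore take a union bound over the candidate dates and treat each one as deterministic. Chebyshev's inequality is strong enough to pay for this union bound.

The ingredients have precedents. The linear approximation and its covariance are those of \cite{Tsiatis:1981} and \cite{Lin:1991}, and the splitting of the score into a linear part and a remainder of lower order is also the starting point of \cite{Sellke:1983}. Singling out the observation that attains an order statistic is how its density is derived in textbooks \citep{David:2003}. We also cut the sample into two halves, a familiar device for comparing a random walk bridge with a free random walk. Our contribution is to combine these steps so that they replace the functional limit theorem.

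Section~\ref{sec:distribution} sets out the model and the results. Section~\ref{sec:procedure} relates them to the closed testing procedure, and Section~\ref{sec:discussion} discusses the scope of the method. All proofs are given in the technical appendix.

\section{Joint distribution of the PFS and OS log-rank statistics}\label{sec:distribution}
We work in the model of \cite{Danzer:2025}. The patients are independent copies $W_1,\dots,W_n$ of $W=(Z,R,C,T_{\PFS},T_{\OS})$. Here $Z\in\{0,1\}$ is the treatment arm and $R\geq0$ is the calendar date of recruitment. The time to drop-out $C\in[0,\infty]$ and the event times $T_{\PFS},T_{\OS}\in(0,\infty)$ are measured from recruitment. For an endpoint $E\in\{\PFS,\OS\}$, the follow-up time and event indicator at calendar date $t\in[0,\infty]$ are
\[
X_E(t)\coloneqq T_E\wedge C\wedge(t-R)_+ \quad\text{and}\quad \Delta_E(t)\coloneqq\one_{D_E\leq t},
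\]
where the event date $D_E$ equals $R+T_E$ if $T_E\leq C$ and $\infty$ otherwise. Put $F_E(t)\coloneqq\PP[D_E\leq t]$ for finite $t$. At $t=\infty$ we read $\Delta_E$ and $F_E$ as their limits for $t\to\infty$. Given a target proportion $r_E$, the analysis cutoff is
\[
A_E\coloneqq\inf\Big\{t\geq0\colon \sum_{i=1}^n\Delta_{E,i}(t)\geq r_En\Big\}.
\]
It is the $d_E$-th smallest of $D_{E,1},\dots,D_{E,n}$, where $d_E\coloneqq\lceil r_En\rceil$. We use two assumptions.
\begin{itemize}[leftmargin=12mm]
\item[(D)] For both endpoints, $F_E$ is continuous, $0<r_E<F_E(\infty)$, and $F_E(t)=r_E$ has a unique solution $t_E$.
\item[(H$_E$)] $T_E$ has a hazard function $\lambda_E$ and is independent of $(Z,R,C)$.
\end{itemize}
Assumption (D) is in force throughout. It collects the conditions under which \cite{Danzer:2025} obtain convergence of the cutoffs. Uniqueness of $t_E$ is the continuity of the quantile function required in the proof of their Lemma~1, and Section~\ref{sec:discussion} shows that it cannot be omitted. Assumption (H$_E$) is the null hypothesis for endpoint $E$, together with independence of the event time from recruitment and drop-out within each arm. Their strict null hypothesis and independence assumptions imply both (H$_{\PFS}$) and (H$_{\OS}$). We place no restriction on the law of $(Z,R,C)$ or on the dependence between the endpoints.

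For time on study $s$, let $N_{E,i}(t,s)\coloneqq\Delta_{E,i}(t)\one_{T_{E,i}\leq s}$ and $Y_{E,i}(t,s)\coloneqq\one_{X_{E,i}(t)\geq s}$. Their sums over $i$ are $N_E$ and $Y_E$, and $y_E(t,s)\coloneqq\PP[X_E(t)\geq s]$. With the convention $0/0=0$, the share of arm~1 in the risk set and its population counterpart are
\[
\bar Z_E(t,s)\coloneqq\frac{\sum_i Z_iY_{E,i}(t,s)}{Y_E(t,s)}\quad\text{and}\quad \bar z_E(t,s)\coloneqq\frac{\EE[Z_1Y_{E,1}(t,s)]}{y_E(t,s)}.
\]
The log-rank statistic is $U_E(t)\coloneqq n^{-1/2}S_{E,n}(t)$, where
\[
S_{E,n}(t)\coloneqq\sum_{i=1}^n\Delta_{E,i}(t)\big(Z_i-\bar Z_E(t,T_{E,i})\big).
\]
Writing $M_{E,i}(t,ds)\coloneqq N_{E,i}(t,ds)-Y_{E,i}(t,s)\lambda_E(s)\,ds$, we approximate $S_{E,n}(t)$ by the sum of the i.i.d.\ terms
\[
u_{E,i}(t)\coloneqq\int\big(Z_i-\bar z_E(t,s)\big)M_{E,i}(t,ds).
\]
All integrals in $s$ extend over $(0,\infty)$. Let $\sigma_E^2(t)\coloneqq\EE[u_{E,1}(t)^2]$ and $\sigma_{\PFS,\OS}(t,t')\coloneqq\EE[u_{\PFS,1}(t)u_{\OS,1}(t')]$.

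Under (H$_{\PFS}$) and (H$_{\OS}$), Theorem~\ref{thm:main} gives the main result of \cite{Danzer:2025},
\begin{equation}\label{eq:main}
\big(U_{\PFS}(A_{\PFS}),U_{\OS}(A_{\PFS}),U_{\PFS}(A_{\OS}),U_{\OS}(A_{\OS})\big)\toD\mathcal N(0,\boldsymbol\Sigma_{\PFS,\OS}).
\end{equation}
With the abbreviations $t_1=t_{\PFS}$ and $t_2=t_{\OS}$, the covariance matrix is
\begin{equation}\label{eq:sigma}
\boldsymbol\Sigma_{\PFS,\OS}=
\begin{pmatrix}
\sigma^2_{\PFS}(t_1)&\sigma_{\PFS,\OS}(t_1,t_1)&\sigma^2_{\PFS}(t_1\wedge t_2)&\sigma_{\PFS,\OS}(t_1,t_2)\\
\sigma_{\PFS,\OS}(t_1,t_1)&\sigma^2_{\OS}(t_1)&\sigma_{\PFS,\OS}(t_2,t_1)&\sigma^2_{\OS}(t_1\wedge t_2)\\
\sigma^2_{\PFS}(t_1\wedge t_2)&\sigma_{\PFS,\OS}(t_2,t_1)&\sigma^2_{\PFS}(t_2)&\sigma_{\PFS,\OS}(t_2,t_2)\\
\sigma_{\PFS,\OS}(t_1,t_2)&\sigma^2_{\OS}(t_1\wedge t_2)&\sigma_{\PFS,\OS}(t_2,t_2)&\sigma^2_{\OS}(t_2)
\end{pmatrix}.
\end{equation}
In their designs the PFS-driven analysis comes first, so that $t_1\wedge t_2=t_{\PFS}$.

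To estimate this matrix, let $\hat\Lambda_E(t,ds)\coloneqq N_E(t,ds)/Y_E(t,s)$ be the pooled Nelson--Aalen increment and set
\begin{align*}
\hat u_{E,i}(t)&\coloneqq\int\big(Z_i-\bar Z_E(t,s)\big)\big(N_{E,i}(t,ds)-Y_{E,i}(t,s)\hat\Lambda_E(t,ds)\big),\\
\hat\sigma_E^2(t)&\coloneqq\frac1n\sum_{i=1}^n\Delta_{E,i}(t)\,\bar Z_E(t,T_{E,i})\big(1-\bar Z_E(t,T_{E,i})\big),\\
\hat\sigma_{\PFS,\OS}(t,t')&\coloneqq\frac1n\sum_{i=1}^n\hat u_{\PFS,i}(t)\,\hat u_{\OS,i}(t').
\end{align*}
These are the estimators of \cite{Danzer:2025}. Their residuals are $(2Z_i-1)\hat u_{E,i}$, and the sign cancels in the product. Theorem~\ref{thm:covariance} shows that the estimators are consistent when evaluated at the cutoffs.

\section{Use in a closed group-sequential procedure}\label{sec:procedure}
A closed procedure needs a null distribution for the intersection hypothesis and for each elementary hypothesis. The intersection hypothesis equates only the marginal distributions of PFS and of OS between the arms. Statement \eqref{eq:main} covers all of it, including treatments that alter the dependence between the endpoints.

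The test of the elementary hypothesis for OS must remain valid when the treatment affects PFS, and thereby the interim cutoff. Our proof makes no null assumption on the endpoint that triggers an analysis. Under (H$_{\OS}$) alone, Theorem~\ref{thm:main}\ref{item:linear}, Lemma~\ref{lem:fixed}\ref{item:increments} and the central limit theorem show that $(U_{\OS}(A_{\PFS}),U_{\OS}(A_{\OS}))$ is asymptotically centred normal. Its covariance matrix consists of the second and fourth rows and columns of \eqref{eq:sigma}, and Theorem~\ref{thm:covariance}\ref{item:within} estimates it consistently. The same holds with the endpoints exchanged.

\section{Discussion}\label{sec:discussion}
We have derived the limit distribution at event-driven cutoffs from moment calculations at fixed dates. Each combination of tested endpoint and cutoff is handled separately. The proof therefore applies unchanged to any finite number of endpoints and event-driven analyses.

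The simplification comes from using the form of the cutoff. We do not obtain weak convergence of the whole log-rank process. Nor do we obtain asymptotic normality at an arbitrary random date that converges in probability, for which the functional limit theorem remains the natural tool. Neither statement is part of \eqref{eq:main}.

Finally, \eqref{eq:main} can fail if $t_E$ is not unique. Let $Z$ be a fair coin, $R$ uniform on $[0,1]$ and $T_{\PFS}$ uniform on $[0,1]\cup[4,5]$, all independent. Take $C=\infty$, $T_{\OS}=T_{\PFS}+2$ and $r_{\PFS}=1/2$. Then $A_{\PFS}$ falls in $[0,2]$ or in $[4,6]$, each with probability tending to $1/2$. In the first case $U_{\OS}(A_{\PFS})=0$. In the second case $U_{\OS}(A_{\PFS})=U_{\OS}(4)$, and $U_{\OS}(4)\toD\mathcal N(0,1/8)$ by Lemma~\ref{lem:fixed}. Every limit law of $U_{\OS}(A_{\PFS})$ thus has an atom of mass $1/2$ at zero and is not normal.

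\begin{thebibliography}{99}
\bibitem[Anderson et~al., 2022]{Anderson:2022} Anderson, K.~M., Guo, Z., Zhao, J., and Sun, L.~Z. (2022). A unified framework for weighted parametric group sequential design. \emph{Biometrical Journal}, 64:1219--1239.
\bibitem[Bilias et~al., 1997]{Bilias:1997} Bilias, Y., Gu, M., and Ying, Z. (1997). Towards a general asymptotic theory for Cox model with staggered entry. \emph{Annals of Statistics}, 25:662--682.
\bibitem[Danzer et~al., 2025]{Danzer:2025} Danzer, M.~F., Rufibach, K., Beyersmann, J., and Schmidt, R. (2025). Exhausting the type I error level in event-driven group-sequential designs with a closed testing procedure for progression-free and overall survival. arXiv:2512.08658.
\bibitem[David and Nagaraja, 2003]{David:2003} David, H.~A. and Nagaraja, H.~N. (2003). \emph{Order Statistics}, 3rd edition. Wiley.
\bibitem[Fleming and Harrington, 1991]{Fleming:1991} Fleming, T.~R. and Harrington, D.~P. (1991). \emph{Counting Processes and Survival Analysis}. Wiley.
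\bibitem[Gu and Lai, 1991]{Gu:1991} Gu, M.~G. and Lai, T.~L. (1991). Weak convergence of time-sequential censored rank statistics with applications to sequential testing in clinical trials. \emph{Annals of Statistics}, 19:1403--1433.
\bibitem[Lin, 1991]{Lin:1991} Lin, D.~Y. (1991). Nonparametric sequential testing in clinical trials with incomplete multivariate observations. \emph{Biometrika}, 78:123--131.
\bibitem[Olschewski and Schumacher, 1986]{Olschewski:1986} Olschewski, M. and Schumacher, M. (1986). Sequential analysis of survival times in clinical trials. \emph{Biometrical Journal}, 28:273--293.
\bibitem[R\"uhl et~al., 2023]{Ruehl:2023} R\"uhl, J., Beyersmann, J., and Friedrich, S. (2023). General independent censoring in event-driven trials with staggered entry. \emph{Biometrics}, 79:1737--1748.
\bibitem[Sellke and Siegmund, 1983]{Sellke:1983} Sellke, T. and Siegmund, D. (1983). Sequential analysis of the proportional hazards model. \emph{Biometrika}, 70:315--326.
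\bibitem[Slud, 1984]{Slud:1984} Slud, E.~V. (1984). Sequential linear rank tests for two-sample censored survival data. \emph{Annals of Statistics}, 12:551--571.
\bibitem[S{\o}rensen et~al., 2026]{Soerensen:2026} S{\o}rensen, A.~L., Blanche, P., Ravn, H., and Pipper, C. (2026). A non-parametric approach for estimating the correlation between log-rank test statistics with applications to a conjunctive power calculation. arXiv:2601.03069.
\bibitem[Tsiatis, 1981]{Tsiatis:1981} Tsiatis, A.~A. (1981). The asymptotic joint distribution of the efficient scores test for the proportional hazards model calculated over time. \emph{Biometrika}, 68:311--315.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Technical appendix}
We begin by confining each cutoff to a window that a given patient's event date hits with probability of order $n^{-1/2}$.

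\begin{lemma}\label{lem:window}
Fix an endpoint $E$ and $L>0$. For large $n$, choose $a_n$ and $b_n$ with $F_E(a_n)=r_E-L/\sqrt n$ and $F_E(b_n)=r_E+L/\sqrt n$, and let $J_n\coloneqq(a_n,b_n]$. Then $t_E\in J_n$, both $a_n$ and $b_n$ tend to $t_E$, and
\[
\PP[A_E\notin J_n]\leq\frac1{2L^2}.
\]
In particular, $A_E\toP t_E$.
\end{lemma}
\begin{proof}
The existence and convergence of $a_n<t_E<b_n$ follow from (D). We have $A_E\leq t$ if and only if $\sum_i\Delta_{E,i}(t)\geq r_En$. This count has mean $nF_E(t)$ and variance at most $n/4$. By Chebyshev's inequality, each of the events $A_E\leq a_n$ and $A_E>b_n$ has probability at most $1/(4L^2)$.
\end{proof}

Next, fix a tested endpoint $E$ satisfying (H$_E$) and omit its index. Put $\Lambda(s)\coloneqq\int_0^s\lambda(v)\,dv$, so that the $\Lambda(T_i)$ are independent standard exponential variables. Consider the filtration in $s$ generated by all $(Z_i,R_i,C_i)$ and all $\one_{T_i\leq v}$ with $v\leq s$. The processes $M_i(s)\coloneqq\one_{T_i\leq s}-\Lambda(T_i\wedge s)$ are orthogonal square-integrable martingales with predictable variation $\Lambda(T_i\wedge s)$ \citep[Chapter~2]{Fleming:1991}. For deterministic $t$, the processes $Y_i(t,\cdot)$ and $\bar Z(t,\cdot)$ are predictable, and $M_i(t,ds)=Y_i(t,s)M_i(ds)$. Hence, for bounded predictable $f_i,g_i$ and deterministic $t\leq t'$, the following stochastic integrals are centred and satisfy
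\begin{equation}\label{eq:isometry}
\EE\Big[\sum_i\int f_i(s)M_i(t,ds)\cdot\sum_i\int g_i(s)M_i(t',ds)\Big]=\sum_i\int\EE\big[f_i(s)g_i(s)Y_i(t,s)\big]\lambda(s)\,ds.
\end{equation}
The independence in (H$_E$) also gives
\begin{equation}\label{eq:eventlaw}
\PP[\Delta_1(t)=1;\,T_1\in ds]=y(t,s)\lambda(s)\,ds,\quad\text{and so}\quad F(t)=\int y(t,s)\lambda(s)\,ds.
\end{equation}
The next lemma contains everything we need to know about the log-rank statistic. We write $S_{n-1}$ for the statistic computed from patients $1,\dots,n-1$, and $h_n\coloneqq\sum_{k=1}^n1/k\leq1+\log n$.

\begin{lemma}\label{lem:fixed}
Assume \textup{(H$_E$)}, and let $t\leq t'$ be deterministic finite dates.
\begin{enumerate}[label=(\roman*)]
\item\label{item:increments} $\EE[u_1(t)]=0$, $\;\EE[u_1(t)u_1(t')]=\sigma^2(t)\leq1$, and $\EE[(u_1(t')-u_1(t))^2]\leq F(t')-F(t)$.
\item\label{item:remainder} $\EE\big[\big(S_n(t)-\sum_{i=1}^nu_i(t)\big)^2\big]\leq h_n$.
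\item\label{item:deletion} Almost surely, $|S_n-S_{n-1}|\leq h_n$ at all dates simultaneously.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{item:increments} By definition, $\EE[(Z_1-\bar z(t,s))Y_1(t,s)]=0$. Thus $\EE[(Z_1-\bar z(t,s))(Z_1-c)Y_1(t,s)]$ does not depend on the constant $c$, and \eqref{eq:isometry} yields
\begin{equation}\label{eq:variance}
\EE[u_1(t)u_1(t')]=\sigma^2(t)=\int\bar z(t,s)\big(1-\bar z(t,s)\big)y(t,s)\lambda(s)\,ds\leq F(t).
\end{equation}
It follows that $\EE[(u_1(t')-u_1(t))^2]=\sigma^2(t')-\sigma^2(t)$. Since $c=\bar z(t',s)$ minimises $\EE[(Z_1-c)^2Y_1(t',s)]$,
\[
\sigma^2(t')-\sigma^2(t)\leq\int\EE\big[(Z_1-\bar z(t,s))^2\big(Y_1(t',s)-Y_1(t,s)\big)\big]\lambda(s)\,ds\leq F(t')-F(t).
\]

\ref{item:remainder} As $\sum_i(Z_i-\bar Z)Y_i=0$, we have $S_n(t)=\sum_i\int(Z_i-\bar Z(t,s))M_i(t,ds)$. The difference in question is therefore $\sum_i\int(\bar z(t,s)-\bar Z(t,s))M_i(t,ds)$. Given $Y(t,s)=k\geq1$, the share $\bar Z(t,s)$ is the mean of $k$ independent Bernoulli variables with parameter $\bar z(t,s)$, so its variance is at most $1/k$. By \eqref{eq:isometry}, the second moment equals
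\[
\int\EE\big[(\bar Z(t,s)-\bar z(t,s))^2Y(t,s)\big]\lambda(s)\,ds\leq\int\PP\big[\max_{i\leq n}T_i\geq s\big]\lambda(s)\,ds=\EE\big[\max_{i\leq n}\Lambda(T_i)\big]=h_n.
\]

\ref{item:deletion} The $T_i$ are almost surely distinct. At any date, the risk sets of the observed events among the first $n-1$ patients are then strictly nested, so their sizes are distinct elements of $\{1,\dots,n-1\}$. Adding patient $n$ to a risk set of size $k$ changes the share of arm~1 by at most $1/(k+1)$. The patient's own summand has modulus at most~$1$. These bounds add up to at most $h_n$.
\end{proof}

We also use the elementary fact that a binomial variable $B$ with parameters $m\geq1$ and $p\in(0,1)$ satisfies
\begin{equation}\label{eq:binomial}
\max_k\PP[B=k]\leq\big(mp(1-p)\big)^{-1/2}.
\end{equation}
Indeed, on $[-\pi,\pi]$ its characteristic function has modulus $(1-4p(1-p)\sin^2(\theta/2))^{m/2}\leq e^{-2mp(1-p)\theta^2/\pi^2}$, and Fourier inversion gives \eqref{eq:binomial}. We are ready for the main theorem. Below, $\EE[\,\cdot\,;\Gamma]$ denotes the expectation restricted to an event $\Gamma$.

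\begin{theorem}\label{thm:main}
Assume \textup{(D)}.
\begin{enumerate}[label=(\roman*)]
\item\label{item:linear} Let $E,E'\in\{\PFS,\OS\}$, not necessarily distinct. Under \textup{(H$_E$)},
\[
U_E(A_{E'})-\frac1{\sqrt n}\sum_{i=1}^nu_{E,i}(t_{E'})\toP0.
\]
\item\label{item:normal} Under \textup{(H$_{\PFS}$)} and \textup{(H$_{\OS}$)}, the convergence \eqref{eq:main} holds with the covariance matrix \eqref{eq:sigma}.
\end{enumerate}
\end{theorem}
\begin{proof}
Part \ref{item:normal} follows from \ref{item:linear}, Slutsky's lemma and the central limit theorem for i.i.d.\ vectors. Lemma~\ref{lem:fixed}\ref{item:increments} identifies the covariance matrix.

For \ref{item:linear}, the symbols $S_n$ and $u_i$ refer to the tested endpoint $E$. The symbols $A$, $D_i$, $d$ and $t_0\coloneqq t_{E'}$ refer to the triggering endpoint $E'$. Fix $\varepsilon,L>0$, let $J_n=(a_n,b_n]$ be the window of Lemma~\ref{lem:window} for $E'$, and put
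\[
G_n\coloneqq S_n(A)-\sum_{i\leq n}u_i(t_0),\qquad V(t)\coloneqq S_{n-1}(t)-\sum_{i<n}u_i(t_0),\qquad K(t)\coloneqq\sum_{i<n}\one_{D_i\leq t}.
\]

\underline{Deleting the triggering patient:}
The cutoff $A$ is one of the $D_i$, and $A$ and $G_n$ are symmetric in the patients. Hence
\[
p_n\coloneqq\PP\big[|G_n|>3\varepsilon\sqrt n;\,A\in J_n\big]\leq n\,\PP\big[|G_n|>3\varepsilon\sqrt n;\,A=D_n\in J_n\big].
\]
Since $F_{E'}$ is continuous, the finite $D_i$ are almost surely distinct. On the event $A=D_n\in J_n$ we therefore have $K(D_n)=d-1$. By Lemma~\ref{lem:fixed}\ref{item:deletion}, we also have $|G_n|\leq h_n+|u_n(t_0)|+|V(D_n)|$ there. The processes $V$ and $K$ do not involve patient $n$, so they are independent of $D_n$. Once $h_n\leq\varepsilon\sqrt n$, integrating over $D_n$ and applying Markov's inequality gives
\begin{align}
p_n&\leq n\,\PP\big[|u_n(t_0)|>\varepsilon\sqrt n\big]+n\int_{J_n}\PP\big[|V(t)|>\varepsilon\sqrt n;\,K(t)=d-1\big]\,dF_{E'}(t)\notag\\
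&\leq o(1)+\frac{2L}{\varepsilon^2\sqrt n}\,\sup_{t\in J_n}\EE\big[V(t)^2;\,K(t)=d-1\big].\label{eq:reduction}
\end{align}
The first term is $o(1)$ because $u_1(t_0)$ is square-integrable. The date $t$ in \eqref{eq:reduction} is deterministic, and it remains to show that the supremum is $o(\sqrt n)$.

\underline{Halving the remaining sample:}
For $n\geq6$, split $\{1,\dots,n-1\}$ into sets $I_1$ and $I_2$ with at least $n/3$ elements each. For $t\in J_n$, write $V(t)=V_0+V_1+V_2$ with
\[
V_0\coloneqq S_{n-1}(t)-\sum_{i<n}u_i(t)\quad\text{and}\quad V_j\coloneqq\sum_{i\in I_j}\big(u_i(t)-u_i(t_0)\big),\quad j=1,2.
\]
Lemma~\ref{lem:fixed} gives $\EE[V_0^2]\leq h_n$ and $\EE[V_j^2]\leq n\omega_n$ for $j=1,2$, where $\omega_n\coloneqq F_E(b_n)-F_E(a_n)\to0$ by continuity of $F_E$.

Now condition on the patients in $I_j$. This fixes $V_j$, while $K(t)$ becomes a constant plus a binomial variable with at least $n/3$ trials. Its success probability $F_{E'}(t)$ lies within $L/\sqrt n$ of $r_{E'}\in(0,1)$. By \eqref{eq:binomial}, for large $n$ the conditional probability of $K(t)=d-1$ is at most $c/\sqrt n$, where $c$ depends only on $r_{E'}$. Consequently,
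\[
\sup_{t\in J_n}\EE\big[V(t)^2;\,K(t)=d-1\big]\leq3\big(h_n+2c\sqrt n\,\omega_n\big)=o(\sqrt n).
\]
Thus $p_n\to0$, and Lemma~\ref{lem:window} yields $\limsup_n\PP[|G_n|>3\varepsilon\sqrt n]\leq1/(2L^2)$. Letting $L\to\infty$ proves \ref{item:linear}.
\end{proof}

This completes the proof of \eqref{eq:main}. The rest of the appendix concerns the separate question of estimating $\boldsymbol\Sigma_{\PFS,\OS}$. The estimators are averages over patients, and the following lemma lets us study one summand only.

\begin{lemma}\label{lem:average}
Let $k\in\{0,1\}$. Let $\zeta_{n,j}$, $k<j\leq n$, be random variables such that the law of $(\zeta_{n,j},W_1,\dots,W_k,W_j)$ does not depend on $j$. Suppose that the sequence $\zeta_{n,k+1}$ is uniformly integrable and converges in probability to $\zeta=\zeta(W_1,\dots,W_{k+1})$. Then
\[
\frac1n\sum_{j=k+1}^n\zeta_{n,j}\toP\EE[\zeta\mid W_1,\dots,W_k].
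\]
\end{lemma}
\begin{proof}
Replacing every $\zeta_{n,j}$ by $\zeta(W_1,\dots,W_k,W_j)$ changes the average by at most $\EE|\zeta_{n,k+1}-\zeta|\to0$ in $L^1$. Now apply the law of large numbers conditionally on $W_1,\dots,W_k$.
\end{proof}

\begin{theorem}\label{thm:covariance}
Assume \textup{(D)}, and let $E,E_1,E_2\in\{\PFS,\OS\}$.
\begin{enumerate}[label=(\roman*)]
\item\label{item:within} Under \textup{(H$_E$)}, $\hat\sigma^2_E(A_{E_1})\toP\sigma_E^2(t_{E_1})$.
\item\label{item:between} Under \textup{(H$_{\PFS}$)} and \textup{(H$_{\OS}$)}, $\hat\sigma_{\PFS,\OS}(A_{E_1},A_{E_2})\toP\sigma_{\PFS,\OS}(t_{E_1},t_{E_2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
We again omit the index of the tested endpoint. Let $A$ be either cutoff and $t_0$ its limit. Since $A$ is symmetric in the patients, the condition on the laws in Lemma~\ref{lem:average} holds in each application below.

\underline{Proof of \ref{item:within}:}
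Almost surely, neither $R_1+T_1$ nor $R_2+T_1$ equals $t_0$. Hence $\Delta_1(A)\toP\Delta_1(t_0)$ and $Y_2(A,T_1)\toP Y_2(t_0,T_1)$. Apply Lemma~\ref{lem:average} with $k=1$ to $Y_j(A,T_1)$ and to $Z_jY_j(A,T_1)$. By \eqref{eq:eventlaw}, $y(t_0,T_1)>0$ almost surely on $\{\Delta_1(t_0)=1\}$. On this event we obtain
\begin{equation}\label{eq:riskset}
Y(A,T_1)/n\toP y(t_0,T_1)>0\quad\text{and}\quad\bar Z(A,T_1)\toP\bar z(t_0,T_1).
\end{equation}
Lemma~\ref{lem:average} with $k=0$ now gives $\hat\sigma^2(A)\toP\EE[\Delta_1(t_0)\bar z(t_0,T_1)(1-\bar z(t_0,T_1))]$. This limit is $\sigma^2(t_0)$ by \eqref{eq:eventlaw} and \eqref{eq:variance}.

\underline{Proof of \ref{item:between}:}
It suffices to show, for each endpoint and cutoff, that $\hat u_1(A)$ has bounded fourth moments and converges in probability to $u_1(t_0)$. Lemma~\ref{lem:average} with $k=0$ then applies to the products $\hat u_{\PFS,j}(A_{E_1})\hat u_{\OS,j}(A_{E_2})$.

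Let $Q_i\coloneqq\#\{j\colon X_j(A)\geq X_i(A)\}$. For $\eta>0$, at most $\eta n$ patients have $Q_i\leq\eta n$. By symmetry,
\begin{equation}\label{eq:rank}
\PP[Q_i\leq\eta n]\leq\eta.
\end{equation}
The observed events up to study time $X_1(A)$ have risk sets of distinct sizes, all at least $Q_1$. Therefore
\[
|\hat u_1(A)|\leq1+\sum_{k=Q_1}^n\frac1k\leq2+\log(n/Q_1).
\]
By \eqref{eq:rank}, $\PP[\log(n/Q_1)\geq x]\leq e^{-x}$, so every moment of $\hat u_1(A)$ is bounded in $n$.

For the convergence, write
\[
\hat u_1(A)=\Delta_1(A)\big(Z_1-\bar Z(A,T_1)\big)-\frac1n\sum_{j=1}^n\zeta_{n,j},\qquad
\zeta_{n,j}\coloneqq\Delta_j(A)\big(Z_1-\bar Z(A,T_j)\big)\frac{nY_1(A,T_j)}{Y(A,T_j)}.
\]
By \eqref{eq:riskset}, the first term tends to $\int(Z_1-\bar z(t_0,s))N_1(t_0,ds)$, and $\zeta_{n,1}/n\toP0$. Exchanging the roles of patients 1 and 2 in the proof of \ref{item:within} shows that
\[
\zeta_{n,2}\toP\zeta\coloneqq\Delta_2(t_0)\big(Z_1-\bar z(t_0,T_2)\big)\frac{Y_1(t_0,T_2)}{y(t_0,T_2)}.
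\]
To check uniform integrability, note that $Y(A,T_2)=Q_2$ when $\Delta_2(A)=1$. Thus $|\zeta_{n,2}|>1/\eta$ forces $Q_2\leq\eta n$. Symmetry among the patients $i\neq2$ and \eqref{eq:rank} give
\[
\EE\big[|\zeta_{n,2}|;\,Q_2\leq\eta n\big]\leq\frac n{n-1}\,\EE\Big[\Delta_2(A)\sum_{i\neq2}\frac{Y_i(A,T_2)}{Y(A,T_2)};\,Q_2\leq\eta n\Big]\leq2\eta.
\]
So Lemma~\ref{lem:average} applies with $k=1$, and by \eqref{eq:eventlaw}
\[
\frac1n\sum_{j=2}^n\zeta_{n,j}\toP\EE[\zeta\mid W_1]=\int_{\{s\colon y(t_0,s)>0\}}\big(Z_1-\bar z(t_0,s)\big)Y_1(t_0,s)\lambda(s)\,ds.
\]
The restriction on $s$ can be dropped almost surely, because the integral of $Y_1(t_0,s)\lambda(s)$ over $\{s\colon y(t_0,s)=0\}$ has expectation zero. Hence $\hat u_1(A)\toP u_1(t_0)$.
\end{proof}

\end{document}
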